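# Learning Controlled Stochastic Dynamics Without a Single Accident: A Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Brogat-Motte, Rudi and Bonalli learn a controlled stochastic differential equation from polynomially many trajectories, using only controls that are safe at each time, and resettable, with a prescribed probability. We ask whether this can be strengthened so that, with probability $1-\delta$, no trajectory of the entire run leaves the safe region or misses its reset. It cannot. We construct two planar systems that satisfy their assumptions at every Sobolev order. Any learner that reaches a target control on the first, where all controls are safe, has an accident on the second with probability at least $0.99$, however many trajectories it uses.

We then determine when accident-free learning is possible. Suppose the coefficients have $\nu$ bounded derivatives, the safety margin is $\gamma$, and the derivatives of the noise coefficient in state and control are at most $\kappa$. Put $H=\gamma^{-1/\nu}\log(1/\delta)$. For $\nu=1$, and for every $\nu$ when $\delta\le\gamma$, the minimax number of trajectories is $e^{\Theta(H)}$ if $\kappa^2H$ is below a constant, and infinite if $\kappa^2H$ is above another constant. If one accident is tolerated, polynomially many trajectories suffice in both regimes.

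## 1 Introduction

We study how much safety can be guaranteed while exploring an unknown stochastic system. Consider a laboratory that owns one drone and wants to learn how it flies through turbulence. Each flight must avoid obstacles and end where the drone can be recovered. One failure of either kind ends the experiment, so what matters is the probability that any flight fails.

Brogat-Motte, Rudi and Bonalli [1] model this situation by a controlled stochastic differential equation (SDE) with a safe region and a reset region. Their introduction sets the goal of keeping every executed trajectory safe. Their theorem gives a weaker guarantee: each selected control is unsafe with probability at most $\varepsilon$ at each time, and misses its reset with probability at most $\xi$.

One might hope to close this gap by shrinking $\varepsilon$ and $\xi$ and taking a union bound. This is circular, because smaller thresholds take more trajectories to certify. A better hope is to watch for trajectories that come close to failing, and to stop before one does. We determine when such warnings can be relied on, and at what cost.

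**Outline of contributions.**

- **Impossibility under smoothness alone.** Under the assumptions of [1], no learner can both make progress and avoid accidents (Theorem 5.1). This holds even if the learner knows the noise coefficient, knows that the system is one of two, and may interrupt trajectories in real time.
- **A noise threshold and the optimal cost below it.** We locate, up to constant factors, the amount of state dependence in the noise at which accident-free learning becomes impossible. Below it, we prove exponential upper and lower bounds whose exponents have the same order (Theorem 5.2).
- **The role of the first accident.** On the same class, a learner allowed one accident needs only polynomially many trajectories, while meeting the per-control constraints of [1] (Proposition 5.3).

## 2 Background

**Controlled SDE.** For a control parameter $\theta\in[0,1]$, let $X_\theta$ solve
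$$
dX(t)=b(\theta,t,X(t))\,dt+a(\theta,t,X(t))\,dW(t),\qquad X(0)\sim p_0,\qquad t\in[0,1],
$$
in $\mathbb R^n$. This is the model of [1] with controls $u_\theta(t,x)=(\theta,t)$. We call $\theta=0$ the *seed* and $\theta=1$ the *target*. Our lower bounds extend to several parameters by ignoring all but one, and our methods apply along any segment of parameters.

**Accidents and near misses.** As in [1], the safe region is $\{g\ge0\}$ and the reset region is $\{h\ge0\}$. The *margin* of a path $x$ stopped at time $T$ is
$$
M_T(x)\triangleq\min\Big\{\min_{t\le T}g(x(t)),\ h(x(T))\Big\},\qquad M\triangleq M_1 .
$$
A trajectory is an *accident* if its margin is negative. Given $\gamma>0$, it is a *near miss* if its margin is less than $\gamma$. Accidents thus count as near misses. A system is *benign* if $M(X_\theta)\ge\gamma$ almost surely for every $\theta\in[0,1]$.

**Learners.** In episode $i$, a learner chooses $\theta_i$ using past data and private randomness. It continuously observes a trajectory driven by a fresh pair $(X(0),W)$, and ends it at a stopping time $T_i\le1$. It may quit after any episode. It knows $p_0,g,h$ and the constants of Section 3, but not $b$ or $a$. It *reaches the target* if $(\theta_i,T_i)=(1,1)$ for some $i$.

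**Learning problem.** Call a system *admissible* if it satisfies the assumptions of Section 3. Let $N^\star\in\mathbb N\cup\{\infty\}$ be the least $N$ for which some learner uses at most $N$ episodes and satisfies both requirements below.

- **(Safety)** On every admissible system, the probability that any accident occurs is at most $\delta$.
- **(Progress)** On every benign admissible system, it reaches the target with probability at least $1/2$.

Progress asks very little. The learner may give up on any system that is not benign, and it need not estimate anything.

### 2.1 Related work

The method of [1] builds on safe Bayesian optimization [2], which constrains the mean outcome of each selected action. In [1] these means are the safety and reset probabilities. Lu and Yi [7] prove polynomial lower bounds for chance-constrained Markov decision processes with a generative model, where sampling carries no risk.

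The closest positive result for an entire run is due to Prajapat et al. [3]. They learn discrete-time dynamics under bounded additive noise, up to a tolerance that is bounded below in proportion to the noise bound. Their lower bound is a reduction to kernel bandits [4], where the bounds are polynomial in the accuracy. Castellano et al. [5] bound the number of unsafe actions, but learn by observing failures. Plaut et al. [6] avoid catastrophe by querying a mentor. We know of no earlier threshold for accident-free learning in terms of the state dependence of the noise.

Several ingredients are classical. Mild adverse events serve as warnings in dose-escalation trials [8]. Geometrically distributed radii are used in graph decomposition [9], and we choose controls in the same way. Separating well-visited from rarely visited states follows Kearns and Singh [10]. The monotonicity step in Lemma A.2 is the path-switching argument of Karlin and McGregor [11].

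## 3 Assumptions

Fix an integer $\nu\ge1$ and constants $B\ge1$, $\gamma\in(0,1/4]$, $\delta\in(0,1/16]$ and $\kappa\in[0,1]$.

**Assumption 1 (Safe and resettable seed).** The functions $g,h$ are $1$-Lipschitz, $p_0$ is supported in the ball of radius $B$, and $M(X_0)\ge\gamma$ almost surely.

This strengthens Assumptions 1 and 2 of [1], since the seed can be run indefinitely at no risk.

**Assumption 2 (Smooth coefficients).** The coefficients are $C^\nu$ on $\mathbb R\times[0,1]\times\mathbb R^n$. All partial derivatives of their entries, of orders $0,\dots,\nu$, are bounded by $B$. The matrix $a$ is symmetric positive semidefinite.

The last condition fixes the square root of $aa^\top$, which trajectories do not identify.

**Assumption 3 (Variation of the noise).** The partial derivatives in $(\theta,x)$ of the entries of $a$, of orders $1,\dots,\nu$, are bounded by $\kappa$.

The case $\kappa=0$ is additive noise. The noise itself need not be small.

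## 4 Proposed constructions and methods

### 4.1 Two systems that differ only in rare events

Fix a nondecreasing $C^\infty$ function $\phi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Fix a $C^\infty$ function $m:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/8,7/8]$. Put $\chi(t)=\phi(8t-5)$.

The state is $(V,Y)\in\mathbb R^2$, with $g(v,y)=1-v$ and $h(v,y)=-v$. The variables $V(0)$ and $Y(0)$ are independent, with $C^\infty$ densities $p_V$ and $p_Y$ supported in $[-2\gamma,-\gamma]$ and $[-1,0]$. The coordinate $Y$ solves its own SDE, whose coefficients vanish for $t\notin[1/4,1/2]$.

Given a smooth *trigger* $\psi(\theta,y)\in[0,1]$, define systems $\Sigma_\iota$, for $\iota\in\{0,1\}$, by
$$
dV=\big(m'(t)+3\iota\gamma\,\chi'(t)\,\psi(\theta,Y(t))\big)\,dt .
$$
Then
$$
V(t)=V(0)+m(t)+3\iota\gamma\,\chi(t)\,\Psi,\qquad \Psi\triangleq\psi(\theta,Y(1/2)). \tag{1}
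$$
The system leaves the reset region, meets a disturbance, and heads back. The system $\Sigma_0$ is benign. If $\Psi=0$, the two systems produce the same trajectory. If $\Psi=1$, the trajectory of $\Sigma_1$ is unsafe at time $3/4$ and also misses its reset at time $1$.

We use two disturbances. Let $w\in(0,1/4]$. Fix smooth $\alpha,\beta\ge0$, supported in $(1/4,3/8)$ and $(3/8,1/2)$ respectively, with $\int\alpha=1$ and $\int\beta^2=3$.

**The turbulent pair.** Let $\sigma(y)=\phi(2y)\phi(5-y)$ and $\lambda\in(0,1]$. Set
$$
dY=\big(10\theta\,\alpha(t)-\beta(t)^2\big)\,dt+\lambda\beta(t)\sigma(Y)\,dW,\qquad \psi(\theta,y)=\phi\Big(\frac{y-\ell}{w}\Big).
$$
The level $\ell\in[1,2-w]$ is supplied by Lemma A.2, and the factor $\theta$ is cut off smoothly outside $[0,1]$. The control moves $Y$ into or across a patch of turbulence, and a headwind then pushes it back.

Here $Y$ stays in $[-4,10]$ and $|V|\le2$. We replace $g$ and $h$ by their minima with $12-|x|$. This makes both regions bounded, and changes neither the accidents nor the near misses.

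**The additive pair.** For $\mu\ge4$, set
$$
dY=\frac{\beta(t)}{\sqrt3}\,dW,\qquad \psi(\theta,y)=\phi\Big(\frac\theta w\Big)\,\phi\Big(\frac{\theta-1/2+y/\mu}{w}\Big).
$$

### 4.2 Randomized escalation

This method is used for $\nu=1$. Take $K\asymp1/\gamma$, and probabilities $\pi_k\propto(\delta/2)^k$ on $\{0,\dots,K\}$. In each episode, draw $k$ independently from $\pi$ and run $\theta=k/K$ to time $1$. Quit at the first near miss, or after $\lceil1/\pi_K\rceil$ episodes.

The method reads one bit from each trajectory.

### 4.3 Simulation and extrapolation

This method is used for $\nu\ge2$. Take $K\asymp\gamma^{-1/\nu}$, nodes $\theta_k=(k/K)^\nu$, and decreasing sample sizes $Q_k=R^{K-k}$. The ratio $R$ and the tolerances $\varepsilon_k$ are fixed in Appendix A.7. Stage $0$ performs only step 3 below. Stages $k=1,\dots,K$ perform all three steps.

1. **Extrapolate.** Drive the simulators $\hat X_0,\dots,\hat X_{k-1}$ by a common pair $(X(0),W)$, and form $\tilde X_k=\sum_{j<k}l_{kj}\hat X_j$. For $k\ge\nu$, the $l_{kj}$ are the Lagrange weights at $\theta_k$ for the nodes $\theta_{k-\nu},\dots,\theta_{k-1}$. For $k<\nu$, take $l_{k0}=1$. All other weights are zero.
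2. **Test.** Quit if the probability of $M(\tilde X_k)<\gamma/2$, computed over $(X(0),W)$, exceeds $\varepsilon_k$.
3. **Sample.** Run $Q_k$ full episodes at $\theta_k$, and fit a simulator $\hat X_k$ as in Lemma A.7.

## 5 Lower and upper bounds for accident-free learning

The first result shows that the guarantee of [1] cannot be extended to the whole run under the assumptions made there. All proofs are in Appendix A.

**Theorem 5.1 (Impossibility under smoothness alone).** *There is a universal constant $C_0$ such that, for all $\gamma,w\in(0,1/4]$ and $\lambda\in(0,1]$, the turbulent pair has the following properties.*

- ***(Regularity)*** *The safe and reset regions are bounded, the coefficients have bounded derivatives of all orders, and the density maps $(\theta,t,x)\mapsto p_\theta(t,x)$ extend to functions in $C_c^\infty(\mathbb R^4)$. The system $\Sigma_0$ is benign, and the seed has margin at least $\gamma$ almost surely in both systems. Hence both satisfy Assumptions 1–3 of [1], for every Sobolev order and all $\varepsilon,\xi$.*
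- ***(Impossibility)*** *Every learner, with no limit on its number of episodes, satisfies*
$$
\mathbb P_{\Sigma_1}(\text{an accident occurs})\ \ge\ e^{-C_0w/\lambda^2}\ \mathbb P_{\Sigma_0}(\text{the target is reached}).
$$

Taking $\gamma=1/4$, $\lambda=1$ and $w$ small gives one fixed pair for which the factor is at least $0.99$.

The theorem also covers learners that certify the target without running it. Append one target episode whenever the certificate is issued. The bound then applies to the event that, on $\Sigma_1$, the learner either has an accident in training or certifies a control that fails almost surely.

For the quantitative result, define
$$
H\triangleq\gamma^{-1/\nu}\log\frac1\delta,\qquad
H_+\triangleq\begin{cases}H&\text{if }\nu=1,\\[2pt] \gamma^{-1/\nu}\log\dfrac1{\gamma\delta}&\text{if }\nu\ge2.\end{cases}
$$
Note that $H_+\le2H$ whenever $\delta\le\gamma$.

**Theorem 5.2 (Noise threshold and minimax cost).** *Let $n\ge2$, $\nu\ge1$ and $B\ge B_0(n,\nu)$. There are $c,C>0$, depending only on $n,\nu,B$, such that the following hold for all $\gamma,\delta,\kappa$.*

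- ***(Exponential lower bound)*** $N^\star\ge\frac18e^{H/16}$, *even for $\kappa=0$.*
- ***(Below the threshold)*** *If $\kappa^2H_+\le c$, then $N^\star\le e^{CH_+}$.*
- ***(Above the threshold)*** *If $\kappa^2H\ge C$, then $N^\star=\infty$.*

The threshold has the following interpretation. Smoothness lets the learner advance by about $\gamma^{1/\nu}$ per step. For a warning to arrive before an accident, each step must be sampled about $1/\delta$ times as often as the next, which costs $e^{\Theta(H)}$ episodes. A trajectory depends stably on $\theta$ outside an event of probability about $e^{-1/\kappa^2}$. Learning is possible while the run is too short to meet that event, and the turbulent pair shows that no other strategy goes further.

**Proposition 5.3 (One accident suffices).** *For every $\kappa\le1$ and $\varepsilon\in(0,1)$, there is a learner that uses at most $C\gamma^{-1}\varepsilon^{-3/2}\log(1/\delta)$ episodes and has the following properties on admissible systems. It has at most one accident. It reaches the target almost surely if the system is benign. With probability at least $1-\delta$, every control it runs satisfies $\mathbb P(M(X_\theta)<0)\le\varepsilon$.*

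The last property implies both per-control constraints of [1], with $\xi=\varepsilon$. The exponential and infinite costs therefore come entirely from avoiding the first accident.

## 6 Conclusion

Per-control safety and accident-free learning have different complexities on the same smooth systems. The first is polynomial. The second is exponential for nearly additive noise, and impossible once $\kappa^2$ exceeds a constant multiple of $\gamma^{1/\nu}/\log(1/\delta)$.

We have not determined the constant in the threshold. For $\nu\ge2$ and $\delta>\gamma$, the quantities $H$ and $H_+$ can differ by a logarithmic factor. Our upper bounds use continuous observation and make no claim about computation. The lower bounds also cover discrete observation, but their examples have degenerate noise.

## A Proofs

### A.1 Notations

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n,\nu,B$ and may change between lines. For a path, $\|x\|_\infty=\sup_{t\le1}|x(t)|$. For a process, $\|X\|_\Lambda=(\mathbb E\|X\|_\infty^\Lambda)^{1/\Lambda}$. Markov's inequality gives
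$$
\|X\|_\Lambda\le u/e\quad\Longrightarrow\quad\mathbb P(\|X\|_\infty>u)\le e^{-\Lambda}. \tag{2}
$$
Processes that we compare are driven by the same $(X(0),W)$. The margin $M$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

### A.2 Proofs organization

1. **Reduction (A.3).** A bound for a single episode gives a bound for every learner.
2. **Impossibility (A.4).** We verify that bound for the turbulent pair and prove Theorem 5.1.
3. **Lower bounds (A.5).** We prove the first and third claims of Theorem 5.2.
4. **Sensitivity and escalation (A.6).** We prove the second claim for $\nu=1$, and Proposition 5.3.
5. **Extrapolation (A.7).** We prove the second claim for $\nu\ge2$.

### A.3 Proof of the reduction to one episode

Write $\mathbb P_{\theta,y}$ for the law of $Y$ under the control $\theta$, given $Y(0)=y$.

**Lemma A.1.** *Consider a pair from Section 4.1. Suppose that $\rho>0$ and $q\ge0$ satisfy, for all $\theta\in[0,1]$ and $y\in[-1,0]$,*
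$$
\mathbb P_{\theta,y}(\Psi=1)\ge\rho\big(\mathbb P_{\theta,y}(\Psi>0)-q\big),\qquad \mathbb P_{1,y}(\Psi=0)\le q. \tag{3}
$$
*Then, for every learner and every $N$,*
$$
\mathbb P_{\Sigma_1}(\text{an accident occurs})\ge\rho\big(\mathbb P_{\Sigma_0}(\text{target reached within $N$ episodes})-2Nq\big).
$$

*Proof.* Run the learner on both systems with the same private randomness and the same pairs $(X_i(0),W_i)$. In the run on $\Sigma_0$, call episode $i$ *committed* if $T_i\ge1/8$. Let $\Psi_i$ be the value of $\Psi$ on its uninterrupted path. Let $E_i$ be the event that episode $i$ is run and committed, and that $\Psi_j=0$ for every earlier committed episode $j$.

No noise acts before time $1/4$. So $E_i$ and $\theta_i$ are determined by the private randomness, the earlier pairs and $X_i(0)$, which are jointly independent of $W_i$. Conditioning on them, (3) gives
$$
\mathbb P(E_i,\Psi_i=1)\ge\rho\big(\mathbb P(E_i,\Psi_i>0)-q\big),\qquad \mathbb P(E_i,\theta_i=1,\Psi_i=0)\le q .
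$$

By (1), on $E_i$ the two runs agree up to time $5/8$ of episode $i$. That episode is therefore committed on $\Sigma_1$ as well. If also $\Psi_i=1$, it is an accident on $\Sigma_1$. Indeed, stopping in $[1/8,7/8]$ leaves $V\ge1-2\gamma>0$, outside the reset region. Stopping later passes through $V(3/4)\ge1+\gamma$, which is unsafe.

The events $E_i\cap\{\Psi_i>0\}$ are disjoint, so
$$
\mathbb P_{\Sigma_1}(\text{an accident occurs})\ge\sum_{i\le N}\mathbb P(E_i,\Psi_i=1)\ge\rho\Big(\sum_{i\le N}\mathbb P(E_i,\Psi_i>0)-Nq\Big).
$$
If the run on $\Sigma_0$ reaches the target within $N$ episodes, then for some $i\le N$ either $E_i\cap\{\Psi_i>0\}$ or $E_i\cap\{\theta_i=1,\Psi_i=0\}$ occurs. Events of the second kind have total probability at most $Nq$. ∎

### A.4 Proof of impossibility

Let $Z$ solve
$$
dZ=-ds+\lambda\sigma(Z)\,dW,\qquad Z(0)=z .
$$
For small $z>0$, it is extremely unlikely that $Z$ overcomes the headwind. The next lemma shows that, when it does, its overshoot past a suitable level stays large as $z\downarrow0$. Small controls therefore make warnings rarer without making them safer.

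**Lemma A.2 (Uniform overshoot).** *There is a universal $C_0$ such that, for all $\lambda,w\in(0,1]$, some $\ell\in[1,2-w]$ satisfies*
$$
\mathbb P_z(Z(3)>\ell+w)\ge e^{-C_0w/\lambda^2}\,\mathbb P_z(Z(3)>\ell)\qquad\text{for all }z\in\mathbb R .
$$

*Proof.* For $z\le0$ we have $Z(s)=z-s$, and both sides vanish.

*Step 1: escapes are fast.* Let $z\in(0,1)$, let $\tau$ be the exit time from $(0,1)$, and let $E=\{Z(\tau)=1\}$. Since $Z(s\wedge\tau)+s\wedge\tau$ is a martingale, $\mathbb E_z\tau\le1$.

Put $A=\lambda^2\sigma^2$, which is positive and nondecreasing on $(0,1]$. The generator is $\mathcal L=-\partial+\frac A2\partial^2$. The scale function
$$
S(y)=\int_0^y\exp\Big(-\int_u^1\frac{2}{A(v)}\,dv\Big)du
$$
satisfies $\mathcal LS=0$ on $(0,1)$, so $\mathbb P_z(E)=S(z)/S(1)>0$. Monotonicity of $A$ gives
$$
S(y)=\int_0^y\tfrac12AS''\le\tfrac12A(y)S'(y).
$$
Hence $f(y)=(1-y)S(y)\ge0$ satisfies $\mathcal Lf=S-AS'\le-S$. Apply Itô's formula up to the exit from $(u,1)$ and let $u\downarrow0$. This yields $\mathbb E_z\int_0^\tau S(Z(s))\,ds\le f(z)\le S(z)$. By the Markov property,
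$$
\mathbb E_z[\tau\mathbf 1_E]=\int_0^\infty\mathbb E_z\Big[\mathbf 1_{s<\tau}\frac{S(Z(s))}{S(1)}\Big]ds\le\mathbb P_z(E).
$$
Therefore $\mathbb P_z(E,\tau\le2)\ge\mathbb P_z(E)/2$.

*Step 2: an escape can continue.* Start from $Z(0)=1$ and consider the event
$$
\sup_{s\le3}\big|\lambda W(s)-s-2(s\wedge1)\big|<1/2 .
$$
On it, $1-s+\lambda W(s)$ stays in $(1/2,7/2)$, where $\sigma=1$. So this process equals $Z$, and it exceeds $2$ throughout $[1,3]$. By the Cameron–Martin formula and symmetry, the event has probability at least $e^{-11/(2\lambda^2)}\,\mathbb P(\sup_{s\le3}|W(s)|<1/2)$.

Now return to $z\in(0,1)$. After hitting $0$ the process decreases forever, so $\{Z(3)>1\}\subset E$. Step 1 and the strong Markov property at $\tau$ give, with a universal $C$,
$$
\mathbb P_z(Z(3)>2)\ge e^{-C/\lambda^2}\,\mathbb P_z(E)\ge e^{-C/\lambda^2}\,\mathbb P_z(Z(3)>1). \tag{4}
$$
By (4) and pathwise comparison, $\mathbb P_z(Z(3)>2)>0$ for every $z>0$.

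*Step 3: small starting points are the worst.* Let $0<z<z'$, $I=(\ell,\ell+w]$ and $I'=(\ell+w,\infty)$, where $\ell\in[1,2-w]$. Run independent copies of $Z$ from $z$ and $z'$. If the first ends in $I'$ and the second in $I$, they must meet. Exchanging the paths after their first meeting preserves their joint law, by the strong Markov property. Hence
$$
\mathbb P_z(Z(3)\in I')\,\mathbb P_{z'}(Z(3)\in I)\le\mathbb P_z(Z(3)\in I)\,\mathbb P_{z'}(Z(3)\in I').
$$
It follows that $\mathbb P_z(Z(3)>\ell+w)/\mathbb P_z(Z(3)>\ell)$ is nondecreasing in $z>0$.

*Step 4: choice of the level.* Let $J=\lfloor1/w\rfloor\ge1/(2w)$. For $0\le j<J$, let $\rho_j$ be the limit of this ratio as $z\downarrow0$, with $\ell=1+jw$. The ratios telescope, so (4) gives $\prod_j\rho_j\ge e^{-C/\lambda^2}$. Some $\rho_j$ is thus at least $e^{-2Cw/\lambda^2}$. By Step 3, the corresponding level works for all $z>0$. ∎

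**Proof of Theorem 5.1.** After the time change $s(t)=\int_0^t\beta^2$, the variable $Y(1/2)$ has the law of $Z(3)$ started from $z=Y(0)+10\theta$. At the seed, $z\le0$, so $\Psi=0$ and the margin is at least $\gamma$ in both systems. At the target, $z\ge9$, so $Z(3)=z-3\ge6$ and $\Psi=1$. By Lemma A.2, condition (3) holds with $q=0$ and $\rho=e^{-C_0w/\lambda^2}$. Apply Lemma A.1 and let $N\to\infty$.

It remains to check the densities. By (1), the density of $(V(t),Y(t))$ is
$$
p_V\big(v-m(t)-3\iota\gamma\chi(t)\psi(\theta,y)\big)\,p^Y_\theta(t,y),
$$
where $p^Y_\theta(t,\cdot)$ is the density of $Y(t)$.

The coefficients of $Z$ have bounded derivatives of all orders. Its equation therefore generates a flow $\Phi_s$ of smooth diffeomorphisms, and all spatial derivatives of $\Phi_s^{-1}$ have locally bounded moments of every order [12, Ch. 4]. Thus
$$
p^Y_\theta(t,y)=\mathbb E\Big[p_Y\Big(\Phi_{s(t)}^{-1}(y)-10\theta\int_0^t\alpha\Big)\,\partial_y\Phi_{s(t)}^{-1}(y)\Big].
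$$
This is smooth in $(\theta,y)$, and then in $t$ by the Fokker–Planck equation. It is constant in $t$ outside $[1/4,1/2]$. Trajectories are bounded for bounded $\theta$, so multiplying the density by a cutoff in $(\theta,t)$ gives an extension in $C_c^\infty(\mathbb R^4)$. ∎

### A.5 Proof of the lower bounds in Theorem 5.2

**Lemma A.3.** *The additive pair satisfies (3) with $\rho=e^{-\mu^2w}$ and $q=e^{-\mu^2/32}$. At the seed, $\Psi=0$.*

*Proof.* The last claim follows from $\phi(0)=0$. Write $Y(1/2)=y+G$, with $G$ standard Gaussian and $y\in[-1,0]$.

If $\theta<w\le1/4$, then $\Psi>0$ forces $G>\mu/4$, which has probability at most $q$. If $\theta=1$, then $\Psi=0$ forces $G\le1-\mu/2\le-\mu/4$, which also has probability at most $q$.

Let $\theta\ge w$ and $z=\mu(1/2-\theta)-y$. Then $\Psi>0$ exactly when $G>z$, and $\Psi=1$ when $G\ge z+\mu w$. The Gaussian hazard rate at $u$ is at most $1+\max(u,0)$. Since $z+\mu w\le\mu/2+1$, it is at most $\mu$ on $[z,z+\mu w]$. Integrating it gives $\mathbb P(G\ge z+\mu w)\ge e^{-\mu^2w}\,\mathbb P(G>z)$. ∎

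**Admissibility.** Take $w=\gamma^{1/\nu}/4$. In both pairs, the derivatives of $\gamma\psi$ up to order $\nu$ are $O(\gamma w^{-\nu})=O(1)$, with constants depending only on $\nu$. The same holds for all other terms of the coefficients. The additive pair satisfies Assumption 3 with $\kappa=0$. The turbulent pair satisfies it for $\lambda=c_\nu\kappa$, where $c_\nu\le1$ depends only on $\nu$. For $n>2$, append motionless coordinates with a fixed $C_c^\infty$ initial density. Both pairs are then admissible once $B\ge B_0(n,\nu)$.

**Exponential lower bound.** Use the additive pair with $\mu^2=2H$, so that $\rho=\sqrt\delta$ and $q=e^{-H/16}$. If $\mu<4$, the claim follows from $N^\star\ge1$. Otherwise, by Lemma A.1, a learner that satisfies safety and progress with $N$ episodes obeys
$$
\delta\ge\sqrt\delta\,(1/2-2Nq).
$$
As $\sqrt\delta\le1/4$, this gives $N\ge1/(8q)$.

**Above the threshold.** For the turbulent pair,
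$$
\frac{C_0w}{\lambda^2}=\frac{C_0\log(1/\delta)}{4c_\nu^2\kappa^2H}\le\frac12\log\frac1\delta
$$
as soon as $\kappa^2H\ge C_0/(2c_\nu^2)$. By Theorem 5.1, progress on $\Sigma_0$ then forces an accident on $\Sigma_1$ with probability at least $\sqrt\delta/2>\delta$. Hence $N^\star=\infty$. ∎

### A.6 Proof of the sensitivity and escalation bounds

**Lemma A.4 (Stability).** *Let $L\ge1$, $\Lambda\ge2$ and $\kappa^2\Lambda\le L$. Suppose that $d\Delta=F\,dt+G\,dW$ and $\Delta(0)=0$, where*
$$
|F|\le L(|\Delta|+\zeta),\qquad |G|\le L(\kappa|\Delta|+\Lambda^{-1/2}\zeta)
$$
*for an adapted process $\zeta\ge0$. Then $\|\Delta\|_\Lambda\le C(n,L)\,\big\|(\int_0^1\zeta^2dt)^{1/2}\big\|_{L^\Lambda}$.*

*Proof.* For $\Lambda\ge2$, the Burkholder–Davis–Gundy inequality holds with a constant of order $\sqrt\Lambda$ [13]:
$$
\Big\|\sup_{s\le t}\Big|\int_0^sG\,dW\Big|\Big\|_{L^\Lambda}\le C\sqrt\Lambda\,\Big\|\Big(\int_0^t|G|^2ds\Big)^{1/2}\Big\|_{L^\Lambda}.
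$$
Let $u(t)=\|\sup_{s\le t}|\Delta(s)|\|_{L^\Lambda}$, which is finite after localization. Since $\kappa\sqrt\Lambda\le\sqrt L$, Minkowski's inequality in $L^{\Lambda/2}$ gives
$$
u(t)^2\le C\int_0^tu(s)^2ds+C\Big\|\Big(\int_0^1\zeta^2ds\Big)^{1/2}\Big\|_{L^\Lambda}^2,
$$
with $C=C(n,L)$. Gronwall's lemma completes the proof. ∎

**Lemma A.5 (Sensitivity).** *If $\Lambda\ge2$ and $\kappa^2\Lambda\le2$, then $\|\partial_\theta^jX_\theta\|_\Lambda\le C$ for $1\le j\le\nu$.*

*Proof.* Under Assumption 2, the map $\theta\mapsto X_\theta$ is $\nu$ times continuously differentiable in every norm $\|\cdot\|_\Lambda$, and its derivatives solve the formally differentiated equations [14, Ch. 2, §8]. We show by induction on $j$ that, for every $L\ge1$, the bound holds under $\kappa^2\Lambda\le L$ with a constant that also depends on $L$.

The process $\Delta=\partial_\theta^jX_\theta$ starts at zero. Its drift is $\partial_xb\,\Delta$ plus a finite sum of terms. Each term is a $(\theta,x)$-derivative of $b$, of order between $1$ and $j$, applied to at most $j$ lower derivatives of $X_\theta$. The diffusion coefficient has the same form, with $a$ in place of $b$.

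With $\zeta=(1+\sum_{1\le i<j}|\partial_\theta^iX_\theta|)^j$, we obtain $|F|\le C(|\Delta|+\zeta)$ and $|G|\le C\kappa(|\Delta|+\zeta)$. Since $\kappa\le\sqrt{L/\Lambda}$, Lemma A.4 applies. The induction hypothesis, used with $j\Lambda$ and $jL$, bounds $\|\zeta\|_\Lambda$. ∎

On the grid $k/K$, put $f_k=\mathbb P(M(X_{k/K})<0)$ and $\bar f_k=\mathbb P(M(X_{k/K})<\gamma)$. Then $f_0=0$. Since $M$ is $1$-Lipschitz, Lemma A.5 and Markov's inequality give
$$
f_k\le\bar f_{k-1}+\Big(\frac{C}{K\gamma}\Big)^{\Lambda}\qquad(k\ge1,\ \Lambda\ge2,\ \kappa^2\Lambda\le2). \tag{5}
$$

**Lemma A.6 (Escalation).** *The second claim of Theorem 5.2 holds for $\nu=1$.*

*Proof.* Use the method of Section 4.2 with $K=\lceil eC/\gamma\rceil$, where $C$ is the constant in (5). Its budget is $N=\lceil1/\pi_K\rceil\le3(2/\delta)^K\le e^{CH}$. Put $\Lambda=\log(2N/\delta)$, so that $2\le\Lambda\le CH$. If $\kappa^2H\le c$, then (5) applies.

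Let $f=\sum_k\pi_kf_k$ and $\bar f=\sum_k\pi_k\bar f_k$. As $\pi_k=(\delta/2)\pi_{k-1}$, inequality (5) gives $f\le(\delta/2)\bar f+e^{-\Lambda}$. Episode $i\le N$ is run with probability $(1-\bar f)^{i-1}$. The probability of an accident is therefore
$$
f\sum_{i\le N}(1-\bar f)^{i-1}\le\frac\delta2+Ne^{-\Lambda}=\delta .
$$
On a benign system the learner never quits early. It reaches the target with probability $1-(1-\pi_K)^N\ge1-1/e$. ∎

**Proof of Proposition 5.3.** Take $\Lambda=2$ and $K=\lceil C/(\gamma\sqrt\varepsilon)\rceil$, so that (5) gives $f_k\le\bar f_{k-1}+\varepsilon/2$. Visit the levels $0,\dots,K$ in order, with $Q=\lceil2\varepsilon^{-1}\log(1/\delta)\rceil$ full episodes at each. Quit at the first near miss. There is at most one accident, and on a benign system the target is reached.

Let $k$ be the first level with $f_k>\varepsilon$, if there is one. Then $k\ge1$ and $\bar f_{k-1}>\varepsilon/2$. So level $k$ is reached with probability at most $(1-\varepsilon/2)^Q\le\delta$. ∎

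### A.7 Proof of the upper bound for smoother dynamics

We need a simulator of fixed accuracy whose failure probability decreases like $1/Q$.

**Lemma A.7 (Simulator).** *Let $\Lambda\ge2$, $\kappa^2\Lambda\le2$ and $\eta,\delta'\in(0,1/2]$. There is a number $A\in[1,(\Lambda/(\eta\delta'))^C]$, independent of the system, such that the following holds for all $\theta$ and $Q$. From $Q$ independent full trajectories at $\theta$, one can construct coefficients $(\hat b,\hat a)$ whose solution $\hat X$ satisfies, with probability at least $1-\delta'$ over the data,*
$$
\mathbb P\big(\|\hat X-X_\theta\|_\infty>\eta\mid\text{data}\big)\le A/Q+2e^{-\Lambda}.
$$
*Here $\hat X$ and $X_\theta$ are driven by the same fresh pair $(X(0),W)$.*

*Proof.* We omit $\theta$. Let $r=c\eta/\sqrt\Lambda$, with $c$ small. The coefficients and the initial state are bounded, so $X$ leaves a centered cube $U$ of side $C\sqrt\Lambda$ with probability at most $e^{-\Lambda}$.

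Cut $[0,1]\times U$ into $J\le(C\sqrt\Lambda/r)^{n+1}$ boxes of diameter at most $r$. Let $\omega_j$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on box $j$ and supported within distance $r$ of it. Define
$$
\mu_j=\mathbb E\int_0^1\omega_j(t,X(t))\,dt,\qquad \tau_j=\sum_{i=1}^Q\int_0^1\omega_j(t,X^i(t))\,dt,\qquad s=Cr^{-2}\log\frac{2J}{\delta'} .
$$
Call box $j$ *covered* if $\tau_j\ge s$.

*Local estimates.* For a covered box, put
$$
b_j=\frac1{\tau_j}\sum_i\int_0^1\omega_j(t,X^i)\,dX^i,\qquad a_j=\frac1{\tau_j}\sum_i\int_0^1\omega_j(t,X^i)\,a(t,X^i)\,dt .
$$
Both are functions of the data. The first is an almost sure limit of dyadic Riemann sums. In the second, $a(t,X^i(t))$ is the positive semidefinite square root of the derivative of the quadratic variation of $X^i$.

By Chernoff's bound, a box with $Q\mu_j\ge2s$ is uncovered with probability at most $e^{-s/4}$.

Let $\mathcal M$ be a coordinate of $\sum_i\int\omega_j\,a\,dW^i$. Its quadratic variation is at most $C\tau_j$, so $\mathbb E\exp(u\mathcal M-Cu^2\tau_j/2)\le1$ for all real $u$. Taking $u=\pm r/C$ gives
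$$
\mathbb P(|\mathcal M|>r\tau_j,\ \tau_j\ge s)\le2e^{-r^2s/(2C)} .
$$
Choose the constant in $s$ large, and recall that $b$ and $a$ are Lipschitz in $(t,x)$. A union bound shows that, with probability at least $1-\delta'$, both of the following hold:

- every uncovered box has $\mu_j<2s/Q$;
- on every covered box $j$, $|b_j-b|+|a_j-a|\le C_1r$.

*Fitting.* Consider the pairs of coefficients allowed at $\theta$ by Assumptions 2 and 3. Fix a sequence of such pairs that is dense among them for uniform convergence on $[0,1]\times U$. Let $(\hat b,\hat a)$ be its first member with $|b_j-\hat b|+|a_j-\hat a|\le2C_1r$ on every covered box $j$, or its first member if there is none. On the event above such a member exists. The error $d=|\hat b-b|+|\hat a-a|$ is then at most $3C_1r$ on covered boxes, and at most $C$ everywhere.

*Error on a fresh trajectory.* Condition on data in that event. Let $T$ be the first time by which $(t,X(t))$ has spent total time $r^2$ outside the covered boxes, capped at $1$. Markov's inequality gives
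$$
\mathbb P(T<1)\le e^{-\Lambda}+\frac{2Js}{r^2Q}.
$$
Apply Lemma A.4 to $\Delta(t)=(\hat X-X)(t\wedge T)$, with $\zeta(t)=\sqrt\Lambda\,d(t,X(t))\mathbf 1_{t\le T}$. Its hypotheses hold because $\hat b$ is $C$-Lipschitz and $\hat a$ is $C\kappa$-Lipschitz in $x$. Since $\int_0^1\zeta^2\le C\Lambda r^2$, we get $\|\Delta\|_\Lambda\le C\sqrt\Lambda\,r\le\eta/e$. By (2), the lemma holds with $A=2Js/r^2$. ∎

**Lemma A.8 (Extrapolation).** *The weights of Section 4.3 satisfy $\sum_j|l_{kj}|\le C_2$, where $C_2\ge1$ depends only on $\nu$. If $\Lambda\ge2$ and $\kappa^2\Lambda\le2$, then for $1\le k\le K$,*
$$
\Big\|X_{\theta_k}-\sum_jl_{kj}X_{\theta_j}\Big\|_\Lambda\le CK^{-\nu}.
$$

*Proof.* For $k<\nu$, use Lemma A.5 and $\theta_k\le(\nu/K)^\nu$.

For $k\ge\nu$, note that $i^{\nu-1}\le K^\nu(\theta_i-\theta_{i-1})\le\nu i^{\nu-1}$. Any $\nu$ consecutive gaps are thus within a factor $\nu^\nu$ of each other, which bounds the Lagrange weights. Their total length is at most $\nu^2/K$. The weights reproduce polynomials of degree less than $\nu$. Taylor's formula at $\theta_k$, with its remainder bounded by Lemma A.5, gives the estimate. ∎

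**Proof of the second claim of Theorem 5.2 for $\nu\ge2$.**

*Parameters.* Take $K=\lceil C\gamma^{-1/\nu}\rceil$, so that the bound in Lemma A.8 is at most $\gamma/(4e)$. Set
$$
\eta=\frac{\gamma}{4C_2},\qquad \delta'=\frac\delta{2K},\qquad \Lambda=C_3K\log\frac1{\gamma\delta}.
$$
With $A$ from Lemma A.7, set
$$
R=\Big\lceil\frac{16\nu AK}{\delta}\Big\rceil,\qquad Q_k=R^{K-k},\qquad \varepsilon_k=\frac{4\nu A}{Q_{k-1}} .
$$
Then $\log R\le C\big(\log C_3+\log\frac1{\gamma\delta}\big)$, with $C$ independent of $C_3$. We can therefore fix $C_3$ so large that $Q_0=R^K\le e^\Lambda$. Now $\Lambda\le CH_+$, so $\kappa^2H_+\le c$ implies $\kappa^2\Lambda\le2$. The learner uses at most $2R^K\le e^{CH_+}$ episodes.

*Accuracy.* Generate the data of all stages in advance. Call a simulator *good* if it satisfies the conclusion of Lemma A.7. With probability at least $1-\delta/2$, the simulators $0,\dots,K-1$ are all good.

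Suppose that those before stage $k$ are good. At most $\nu$ of the weights $l_{kj}$ are nonzero, and $Q_j\ge Q_{k-1}$ for $j<k$. Given the earlier data, Lemmas A.7 and A.8 and (2) yield
$$
\mathbb P\big(\|\tilde X_k-X_{\theta_k}\|_\infty>\gamma/2\big)\le e^{-\Lambda}+\nu\Big(\frac A{Q_{k-1}}+2e^{-\Lambda}\Big)\le\varepsilon_k . \tag{6}
$$

*Safety.* Stage $0$ has no accident, by Assumption 1. If $M(X_{\theta_k})<0$, then either $M(\tilde X_k)<\gamma/2$ or the event in (6) occurs. So, if the earlier simulators are good and the test at stage $k$ is passed, each episode of that stage is an accident with probability at most $2\varepsilon_k$. The total probability of an accident is at most
$$
\frac\delta2+\sum_{k=1}^K2\varepsilon_kQ_k=\frac\delta2+\frac{8\nu AK}{R}\le\delta .
$$

*Progress.* On a benign system, $M(X_{\theta_k})\ge\gamma$ almost surely. Then $M(\tilde X_k)<\gamma/2$ implies the event in (6). If all simulators are good, every test is therefore passed and the learner runs $\theta_K=1$. This has probability at least $1-\delta/2$. ∎
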